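# SINGLE VEHICLE ROUTING WITH A PREDEFINED CUSTOMER ORDER AND A UNIFIED LOAD OF MANY PRODUCTS: APPROXIMATION AND HARDNESS

Claude

*Autonomous unpublished manuscript*

A vehicle with one compartment of capacity $Q$ supplies $K$ products to $N$ customers in a fixed order, returning to a depot to restock. Travel costs are metric, the customers' demands are independent discrete random vectors, and no customer needs more than $Q$ items. The known dynamic programming algorithm takes time exponential in $K$. We show that this can be avoided, at an arbitrarily small loss, if the demands for different products are independent. For every fixed $\varepsilon>0$, a policy with at most $1+\varepsilon$ times the minimum expected cost can then be computed and carried out in time polynomial in $N$, $K$, $Q$ and the input length. The capacity is not relaxed. Computing the minimum exactly is #P-hard, even with two customers. If the demands for different products may be dependent, no such approximation scheme exists unless P = NP, and no constant factor can be guaranteed in polynomial time under the Almost-Exponential Time Hypothesis.

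## 1. INTRODUCTION

Vehicle routing, which goes back to Dantzig and Ramser [2], asks how customers can be supplied from a depot at least cost. When demands are learned only on arrival, a decision problem remains even after the route has been fixed. The driver must decide when to restock and, if there are several products, what to load.

Yang, Mathur, and Ballou [19] showed that for one product the optimal restocking rule is of threshold type. Tatarakis and Minis [17] introduced the *unified load* problem, in which $K$ products share one compartment, and analyzed it for $K=2$. Pandelis, Karamatsoukis, and Kyriakidis [13] established the threshold structure for every $K$. Separate compartments are treated in [14]. The dynamic programming algorithm of [13] has complexity $O(NQ^K)$, and its authors report that their improved version handles instances with three or four products. Their motivating application is a van that sells to retail outlets, and such a van may carry hundreds of products.

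In this paper we ask whether the exponential dependence on $K$ belongs to the problem or only to the algorithm. The answer turns on the dependence between the products in a single order. If their demands are independent, as in Examples 1 and 2 of [13], any fixed relative accuracy can be reached in time polynomial in $N$, $K$, $Q$ and the input length (Theorem 1). The comparison is with the optimal policy of [13], which uses the same capacity and sees the whole stock vector. Under complexity assumptions, neither the approximation nor the independence can simply be dropped (Theorem 2).

To our knowledge, no algorithm polynomial in $K$ with any constant guarantee was previously known for this problem. The constant-factor algorithms of Gupta, Nagarajan, and Ravi [6] and of Zhao and Xiao [20] concern a single product and also choose the route. For the related multiple-job repair kit problem, Teunter [18] gives heuristics.

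Three difficulties have to be overcome. There are exponentially many loads. Restocking is an optimal stopping problem in $K$ dimensions. Finally, the size of a shortage determines how much room is left after restocking, and one item can change the future cost by a whole return to the depot.

Our proof adapts several known ideas. These are random shifting [7], lazy simulation of another policy [11], and the sampling trees of Broadie and Glasserman [1] and of Kearns, Mansour, and Ng [8]. To search over sums of independent random vectors we use compound Poisson approximation, following Le Cam [9] and Li and Yuan [10]. We combine it with anti-concentration, which De [3] used to avoid relaxing a knapsack capacity. The link between these tools is that a whole sampling tree for the stopping problem can be encoded as a sum of $K$ independent vectors of bounded dimension, one for each product.

Section 2 states the main theorem and reduces the problem to single trips. Section 3 solves the trip problem. Section 4 gives the algorithm and an infinite-horizon version. Section 5 contains the hardness results, and Section 6 concludes.

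## 2. THE FINITE-HORIZON PROBLEM

We use the model of [13]. Customers are served in the order $1,\dots,N$. Travel between customer $j$ and the depot costs $r_j>0$ in either direction. Travel from $j$ to $j+1$ costs $\ell_j$, where
$$|r_j-r_{j+1}|\le \ell_j\le r_j+r_{j+1}.$$
The *size* of $z\in\mathbb Z_{\ge0}^K$ is $|z|=\sum_i z_i$. The demand vectors $\xi^1,\dots,\xi^N\in\mathbb Z_{\ge0}^K$ are independent, satisfy $|\xi^j|\le Q$, and are revealed on arrival.

The vehicle leaves the depot with any load of size at most $Q$. If it reaches customer $j$ with stock $z$, the *shortage* is $\sigma=\sum_i(\xi_i^j-z_i)^+$. If $\sigma=0$, the stock becomes $z-\xi^j$. If $\sigma>0$, the vehicle makes a *forced return* at cost $2r_j$, completes the service, and is left with any load of its choice of size at most $Q-\sigma$.

In either case it then drives to $j+1$, directly or through the depot. The second option is a *preventive return*. It provides any load of size at most $Q$, at extra cost $\delta_j=r_j+r_{j+1}-\ell_j$. A forced return followed by a preventive one is the two-trip action of [13]. After serving customer $N$ the vehicle goes back to the depot.

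Let $f_0$ be the minimum expected total cost. We allow empty space in the vehicle. By the monotonicity shown in the proof of Theorem 1 of [13], this does not change $f_0$. Randomized and history-dependent policies do not change it either, since the decision process is finite. Every policy pays $L=r_1+\sum_{j<N}\ell_j+r_N$, and we call the remainder its *extra cost*. The triangle inequality gives
$$\max\{0,2r_j-2\ell_j\}\le\delta_j\le2\min\{r_j,r_{j+1}\},\qquad 2\max_j r_j\le L\le f_0. \tag{1}$$

All data are rational. We say that the *products are independent* if all $NK$ variables $\xi_i^j$ are independent. In that case the input lists their marginal distributions. *Polynomial time* always means polynomial in $N$, $K$, $Q$ and the input length.

**THEOREM 1:** *Fix $\varepsilon\in(0,1]$ and suppose that the products are independent. A deterministic polynomial-time algorithm computes a policy and a number $\hat f$ such that*
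$$f_0\le\text{expected cost of the policy}\le\hat f\le(1+\varepsilon)f_0.$$
*Each decision of the policy is computable in polynomial time.*

The proof is completed in Section 4. We begin by cutting the route. A *block* is an interval $B$ of customers, and $f(B)$ is the minimum expected cost of serving $B$ alone. Serving the blocks of a partition one after another is a feasible policy.

**LEMMA 1:** *For every integer $M\ge1$ there is a partition into blocks such that $\sum_B f(B)\le(1+2/M)f_0$ and every block satisfies*
$$f(B)\le(M+4)e^M\min_{j\in B}r_j.$$

**PROOF:** Fix an optimal policy. Let $p_j$ be its probability of a shortage at $j$. Let $w_j\ge2r_jp_j+\ell_j$ be its expected cost between the first arrivals at $j$ and at $j+1$.

To serve $B=[a,b]$, simulate this policy on customers $1,\dots,a-1$, drive to $a$ with the simulated stock, and follow the policy until $b$ is served. Hence
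$$f(B)\le r_a+\sum_{a\le j<b}w_j+2r_bp_b+r_b. \tag{2}$$
Summing over any partition gives $\sum_Bf(B)\le f_0+\sum\delta_j$, where the last sum is over the customers $j<N$ after which the route is cut.

Put $\rho_j=\min\{r_j,r_{j+1}\}$. Lay half-open intervals of lengths $w_j/\rho_j$ consecutively on the line. Cut after $j$ if the $j$th interval meets a uniformly shifted copy of $M\mathbb Z$. This has probability at most $w_j/(M\rho_j)$. By (1), some shift gives $\sum\delta_j\le2f_0/M$.

Within a block we have $\sum_{a\le j<b}w_j/\rho_j\le M$. Since
$$\max\{r_j,r_{j+1}\}\le\rho_j+\ell_j\le\rho_je^{w_j/\rho_j},$$
it follows that $\max_Br_j\le e^M\min_Br_j$. Finally, (2) gives $f(B)\le(M+4)\max_Br_j$. ■

Next we reduce the number of restocking decisions. Scale the costs so that $\min_jr_j=1$, and let $0<\eta\le1/3$. Call $j<N$ a *checkpoint* if
$$\lfloor(\ell_1+\dots+\ell_j)/\eta\rfloor>\lfloor(\ell_1+\dots+\ell_{j-1})/\eta\rfloor .$$
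There are at most $L/\eta$ checkpoints. Cutting after them divides the route into *segments* of length less than $\eta$.

A policy is *restricted* if it makes preventive returns only on leaving checkpoints. Let $W_a(q)$ be the minimum expected extra cost of a restricted policy that arrives at customer $a$ with a freely chosen load of size at most $q$.

**LEMMA 2:** *We have $L+W_1(Q)\le(1+3\eta)f_0$, and $W_a(q)\le3f_0$ for all $a$ and $q$.*

**PROOF:** We construct a restricted policy $\pi'$ that simulates an optimal policy $\pi$ on the observed demands. It receives a token for each return of $\pi$, other than a preventive return at a checkpoint. It maintains the following invariant: its stock dominates that of $\pi$ componentwise, or it holds a token from the current segment. The two policies start with the same load.

At customer $j$ there are three cases.

*Case 1: $\pi'$ has no shortage.* If $\pi$ has none either, the invariant persists. Otherwise $\pi'$ receives a token.

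*Case 2: $\pi'$ has a shortage and its stock was dominating.* Then $\pi$ has at least as large a shortage. Policy $\pi'$ spends the new token and copies the new load of $\pi$.

*Case 3: $\pi'$ has a shortage $\sigma$ and its stock was not dominating.* It spends an old token. If $\pi$ has no shortage, $\pi'$ copies the remaining stock of $\pi$, whose size is at most $Q-|\xi^j|\le Q-\sigma$. Otherwise $\pi'$ takes the empty load and keeps the new token.

If $j$ is not a checkpoint, $\pi'$ drives on directly. A preventive return of $\pi$ then supplies a token, so the invariant holds. If $j$ is a checkpoint and $\pi$ returns preventively, $\pi'$ copies this return at the same cost. If $j$ is a checkpoint, $\pi$ does not return, and domination fails, then $\pi'$ spends a token on a preventive return and copies the stock of $\pi$. Thus every segment starts with domination, and leftover tokens are discarded.

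By (1), a token issued at $j'$ comes from a return costing at least $2r_{j'}-2\eta$. If it is spent at $j$ in the same segment, it pays for at most $2r_j\le2r_{j'}+2\eta$. The ratio is at most $(1+\eta)/(1-\eta)\le1+3\eta$. This proves the first claim.

For the second, simulate $\pi$ up to its arrival at $a$, and start $\pi'$ there with the empty load and one additional token. That token pays for at most $2\max_jr_j\le f_0$. All other returns cost at most $(1+3\eta)f_0\le2f_0$ in expectation. ■

A *trip* starts with a freely chosen load. It ends at the first shortage, at a preventive return, or when customer $N$ has been served. Put $W_{N+1}=0$ and
$$h_t=\begin{cases}\delta_t+W_{t+1}(Q),&t\text{ a checkpoint},\\0,&t=N,\\ \infty,&\text{otherwise},\end{cases}\qquad g_t(\sigma)=2r_t+\min\{W_{t+1}(Q-\sigma),h_t\}. \tag{3}$$
By dynamic programming, $W_a(q)$ is the minimum expected terminal cost of a trip that starts at $a$ with a load of size at most $q$. Stopping after $t$ costs $h_t$, and a shortage $\sigma$ at $t$ costs $g_t(\sigma)$.

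## 3. THE SINGLE-TRIP PROBLEM

The following lemma replaces all possible loads by a short list.

**LEMMA 3:** *Fix $d\ge1$ and $\gamma\in(0,1)$. For $1\le i\le K$ and $0\le x\le Q$, let $Z_i(x)$ be a random vector in $\{0,\dots,U\}^d$ with a given distribution. For $\theta\in\{0,\dots,Q\}^K$ let $S(\theta)=\sum_iZ_i(\theta_i)$, with independent summands. In time polynomial in $K$, $Q$, $U$ and the input length, one can construct a list that contains, for every $\theta$, a vector $\theta'$ with $|\theta'|=|\theta|$ and*
$$\sup_{u}\big|\Pr(S(\theta)\le u)-\Pr(S(\theta')\le u)\big|\le\gamma. \tag{4}$$

**PROOF:** We fix $\theta$, find conditions on $\theta'$ that imply (4), and then show how to meet them. Constants in $O(\cdot)$ depend only on $d$.

*Scales.* Let $Z_{ic}$ be coordinate $c$ of $Z_i(\theta_i)$, let $Z_{ic}^*$ be an independent copy, and put
$$D_c(\lambda)=\sum_iE\min\{1,(Z_{ic}-Z_{ic}^*)^2/\lambda^2\}.$$
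Esseen's inequality ([5]; see also Chapter 2 of [16]) states that $S_c(\theta)$ lies in any given closed interval of length $\lambda$ with probability at most $C_0D_c(\lambda)^{-1/2}$, where $C_0$ is an absolute constant.

Choose an integer $A\ge1$ with $4dC_0/\sqrt A\le\gamma/2$. Let $\lambda_c$ be the first of $1,2,4,\dots$ with $D_c(\lambda_c)\le A$. Then $\lambda_c\le2K(U+1)$. If $\lambda_c>1$, then $D_c(\lambda_c)\ge D_c(\lambda_c/2)/4>A/4$.

Fix a smooth non-increasing function $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For integer vectors $s$ and $u$,
$$\prod_c\varphi\Big(\frac{s_c-u_c+\lambda_c-1}{\lambda_c}\Big)\le\mathbf 1(s\le u)\le\prod_c\varphi\Big(\frac{s_c-u_c}{\lambda_c}\Big).$$
The $c$th factors agree if $\lambda_c=1$ or $|s_c-u_c|>\lambda_c$. At $s=S(\theta)$ the expectations of the two products therefore differ by at most $4dC_0/\sqrt A\le\gamma/2$.

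Let $X_i$ be $Z_i(\theta_i)$ with each coordinate $c$ divided by $\lambda_c$. Primes will denote the corresponding objects for $\theta'$, with the same scales. With $F(y)=\prod_c\varphi(y_c)$, inequality (4) follows once we have
$$\Big|EF\Big(v+\sum_iX_i\Big)-EF\Big(v+\sum_iX_i'\Big)\Big|\le\gamma/2\quad\text{for all }v\in\mathbb R^d. \tag{5}$$

*Centering.* For a finitely supported random vector $X$, let $a$ be the lexicographically first support point minimizing
$$w=E\min\{1,\|X-a\|^2\}.$$
Let $\mathcal E$ be the event $\|X-a\|\le1$, and put $\mu=a+E[X-a;\mathcal E]$ and $Y=X-\mu$. Then $\|\mu-a\|^2\le w\le1$, and
$$\Pr(\mathcal E^c)\le w,\qquad \|E[Y;\mathcal E]\|=\|\mu-a\|\Pr(\mathcal E^c)\le w,\qquad E[\|Y\|^2;\mathcal E]\le4w.$$
In particular, $E\min\{1,\|Y\|^2\}\le5w$.

Define $\Delta f(v)=Ef(v+Y)-f(v)$. Taylor's formula on $\mathcal E$ gives $\|\Delta f\|_\infty=O(w)\|f\|_{C^2}$. Since $\Delta$ commutes with differentiation,
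$$\|\Delta^2F\|_\infty=O(w^2). \tag{6}$$
Write $w_i,\mu_i,Y_i,\Delta_i$ for these objects when $X=X_i$. Averaging over the choice of $a$ gives $\sum_iw_i\le\sum_cD_c(\lambda_c)\le dA$.

*Conditions on $\theta'$.* Let $\beta\in(0,1)$ be a small rational constant. Call $i$ *heavy* if $w_i>\beta$ and *light* otherwise. There are at most $dA/\beta$ heavy indices. Let $\nu$ be the sum of the laws of $Y_i$ over light $i$, and let $\nu_{\rm out}$ be its restriction to $\|y\|>\beta$. The mass of $\nu_{\rm out}$ is at most $5dA/\beta^2$.

Let $\Lambda_c$ consist of $-\infty$ and all possible values of coordinate $c$ of the scaled and centered vectors obtained from all pairs $(i,x)$. This set has polynomial size. Divide it into runs on which $\lfloor\nu_{\rm out}(y_c\le u)/\beta\rfloor$ is constant in $u$. Let $\Gamma_c$ contain the first and last point of each run. The size of $\Gamma=\prod_c\Gamma_c$ is bounded in terms of $d$, $A$ and $\beta$.

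The *signature* of a pair $(i,x)$ consists of the entries of
$$w,\quad\mu,\quad E[Y;\|Y\|\le\beta],\quad E[YY^{\mathsf T};\|Y\|\le\beta],\quad \Pr(\|Y\|>\beta,\ Y\le u)\ \ (u\in\Gamma).$$
We impose three conditions.

(a) $\theta_i'=\theta_i$ for heavy $i$, and $|\theta'|=|\theta|$.

(b) $w_i'\le\beta$ for light $i$.

(c) The sums of the signatures over light $i$, for $\theta$ and for $\theta'$, differ by at most $\beta$ in each entry.

*Verification of (5).* Sums and products are now over light indices. All the operators $\Delta_i,\Delta_i'$ commute. For $t\ge0$, the operators $I+\Delta_i$ and $e^{t\Delta_i}$ are convolutions with probability measures, so they do not increase the supremum norm. The same holds with primes. In particular,
$$\|(e^{\Delta_i}-I-\Delta_i)F\|_\infty\le\tfrac12\|\Delta_i^2F\|_\infty .$$
Put $H=\sum\Delta_i$. Telescoping and (6) give
$$\Big\|\prod(I+\Delta_i)F-e^HF\Big\|_\infty=O\Big(\sum w_i^2\Big)=O(\beta A). \tag{7}$$
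By (b) and (c), the same holds for $\theta'$. Moreover,
$$e^H-e^{H'}=\int_0^1e^{tH+(1-t)H'}(H-H')\,dt,$$
so that
$$\|(e^H-e^{H'})F\|_\infty\le\sup_v\Big|\int\big(F(v+y)-F(v)\big)(\nu-\nu')(dy)\Big|. \tag{8}$$

On $\|y\|\le\beta$, expand $F$ to second order. The linear and quadratic terms contribute $O(\beta)$ by (c). The remainder is at most
$$O(\beta)\int_{\|y\|\le\beta}\|y\|^2(\nu+\nu')(dy)=O(\beta A).$$

For the region $\|y\|>\beta$, note that both measures are supported on $\prod_c\Lambda_c$. On this set, every orthant $\{y\le u\}$ lies between two orthants with corners in $\Gamma$ whose $\nu_{\rm out}$-masses differ by at most $d\beta$. By (c), $\nu_{\rm out}$ and $\nu'_{\rm out}$ therefore differ by at most $(d+1)\beta$ on every orthant, and in total mass. The function $y\mapsto F(v+y)$ is a mixture of orthant indicators. Hence this region contributes $O(\beta)$ to (8).

Restoring the centers $\sum\mu_i$ and $\sum\mu_i'$ adds an error $O(\beta)$, since $F$ is Lipschitz. The heavy summands have the same laws on both sides and only randomize $v$. The left side of (5) is thus $O(\beta A)$, which is at most $\gamma/2$ for a suitable $\beta=\beta(d,\gamma)$.

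*Construction.* Enumerate the scales, the heavy indices with their values $\theta_i$, and the sets $\Gamma_c$. There are polynomially many choices.

For each choice, round the signature entries down to multiples of $\beta/K$. There are boundedly many entries, each of absolute value at most $U+1$. Hence the partial sums of the rounded signatures, together with the partial sums of the $\theta_i$, take polynomially many values. Dynamic programming over the light indices, using only pairs $(i,x)$ with $w\le\beta$, finds one vector for every attainable final value. Put all these vectors in the list. For each $\theta$, one of them satisfies (a)–(c). ■

We now consider a trip over customers $1,\dots,n$. Let $0=t_0<t_1<\dots<t_m=n$. Stopping is allowed after $t_1,\dots,t_m$ and is compulsory after $t_m$.

**LEMMA 4:** *Fix $m$ and $\tau>0$. Suppose that the products are independent, that all costs $h_{t_k}$ and $g_t(\sigma)$ lie in $[0,1]$, and that each $g_t$ is non-decreasing. Let $v^*$ be the minimum expected terminal cost over all stopping rules and all loads of size at most $q\le Q$. In polynomial time one can compute such a load, a stopping rule and a number $\hat v$ with*
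$$\text{expected terminal cost}\le\hat v\le v^*+\tau.$$
*The rule can be evaluated in polynomial time.*

**PROOF:** Let $J$ and $s$ be large integer constants, with $s$ a square. Round all costs up to multiples of $1/J$, and put $g_t(\sigma)=g_t(Q)$ for $\sigma>Q$. The customers in $(t_{k-1},t_k]$ form *stage* $k$.

*Windows.* For a load $\theta$, let $T_i$ be the first customer at which the cumulative demand for product $i$ exceeds $\theta_i$, and let $O_i$ be the excess. Put $T_i=\infty$ if there is no such customer. The first shortage occurs at $T=\min_iT_i$ and equals $\sum_{i:T_i=T}O_i$.

A *window system* is a partition of the customers into at most $2J^2+m$ intervals, each contained in a stage. A window is *long* if it has more than one customer. A *collision* occurs if $T$ lies in a long window that contains $T_i$ for at least two products. In the *modified problem*, a shortage with a collision costs $1$. This modification can only increase costs.

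For every $\theta$, some window system has collision probability at most $2/J$. To see this, make $t$ a one-customer window whenever $\lfloor J^2\Pr(T\le t)\rfloor$ increases at $t$. Cut the remaining runs of customers at the ends of the stages. Every long window $\omega$ then has $\pi_\omega:=\Pr(T\in\omega)<J^{-2}$.

Let $p_\omega=\Pr(T\ge\min\omega)$. Given $T\ge\min\omega$, the events $\{T_i\in\omega\}$ are independent. For independent events, the probability that at least two occur is at most the square of the probability that at least one occurs, as is seen by conditioning on the least index that occurs. A collision in $\omega$ thus has probability at most $\pi_\omega^2/p_\omega$. The windows with $p_\omega\ge1/J$ contribute at most $\sum\pi_\omega/J\le1/J$. The other windows lie in a final stretch of the route that contains $T$ with probability less than $1/J$. This proves the claim.

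*A sampling tree.* Fix any window system. Let $v_k(z)$ be the optimal expected cost in the modified problem on continuing from $t_k$ with stock $z$, and put $v_m=1$. Then $v_k(z)$ is the expectation of the following quantity. If stage $k+1$ has a shortage, it is the modified cost of that shortage. Otherwise it is
$$\min\{h_{t_{k+1}},v_{k+1}(z-D)\},$$
where $D$ is the total demand vector of the stage.

Put $R_m=1$. Let $R_k(z)$ be the average of $s$ independent copies of the same quantity, with $v_{k+1}$ replaced in each copy by a fresh copy of $R_{k+1}$. An average of $s$ independent variables in $[0,1]$ has standard deviation at most $1/\sqrt s$, and the minimum is 1-Lipschitz. Backward induction therefore gives $E|R_k(z)-v_k(z)|\le(m-k)/\sqrt s$. With $u_k(z)=ER_k(z)$, we obtain
$$|u_k(z)-v_k(z)|\le\alpha:=m/\sqrt s\quad\text{for all }k,z. \tag{9}$$

*Encoding the tree.* The variable $R_0(\theta)$ uses a tree with $s+\dots+s^m$ edges. Each edge carries independent demands for one stage. For an edge $e$, define $T_i$ and $O_i$ along the path from the root through $e$. For each window $\omega$ in the stage of $e$, put
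$$Z_i(\theta_i)_{e,\omega}=\begin{cases}0,&T_i\notin\omega,\\O_i,&T_i\in\omega\text{ and }\omega\text{ has one customer},\\J+1+Jg_{T_i}(O_i),&T_i\in\omega\text{ and }\omega\text{ is long}.\end{cases}$$
These vectors have bounded dimension $d$ and integer entries at most $\max\{Q,2J+1\}$. They are independent because the products are independent.

Their sum $S(\theta)$ determines $R_0(\theta)$. Indeed, on each path the first nonzero coordinate identifies the window of the first shortage. For a one-customer window $\{t\}$, this coordinate is the shortage itself, and $g_t$ is a non-decreasing function with at most $J+1$ values. For a long window, the coordinate is at least $2J+2$ exactly when there is a collision, and otherwise it records the cost.

Consequently $R_0(\theta)=G(S(\theta))$, where $G$ takes values in $[0,1]$ and does not depend on $\theta$. Moreover, $G$ is constant on the cells of a grid with at most $2J+3$ intervals on each axis. The probability of a cell is a signed sum of $2^d$ orthant probabilities. With $\gamma=J^{-1}(4J+6)^{-d}$, inequality (4) therefore implies
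$$|u_0(\theta)-u_0(\theta')|\le1/J. \tag{10}$$

The encoding also lets us compute $u_0(\theta)$ exactly in polynomial time. On each edge, a product either survives with some stock, runs out with some pair $(T_i,O_i)$, or has run out earlier. The transition probabilities between these polynomially many outcomes follow by one-dimensional convolution. Enumerating the outcomes on the bounded tree gives the law of $Z_i(\theta_i)$, and convolution in dimension $d$ gives that of $S(\theta)$. The same method computes any $u_k(z)$.

*The load and the rule.* For each of the polynomially many window systems, construct the list of Lemma 3. Choose a system and a listed load $\theta$ with $|\theta|\le q$ that minimize $u_0(\theta)$.

Compare this choice with an optimal load and its window system constructed above. Rounding loses $1/J$, collisions lose $2/J$, (9) loses $\alpha$, and (10) loses $1/J$. Thus
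$$u_0(\theta)\le v^*+4/J+\alpha.$$

At $t_k$, $1\le k<m$, stop with stock $z$ if and only if $h_{t_k}\le u_k(z)$. By (9), each decision loses at most $\alpha$ in the modified problem. The true expected cost is therefore at most
$$v_0(\theta)+m\alpha\le u_0(\theta)+(m+1)\alpha=:\hat v.$$
It remains to choose $J$ and $s$ so that $4/J+(m+2)\alpha\le\tau$. ■

## 4. THE APPROXIMATION ALGORITHM

**Algorithm**

**Step 0.** Set $M=\lceil8/\varepsilon\rceil$, $\eta=1/M$, $C=(M+4)3^M$, $m=CM+1$ and $\tau=\eta/(m+2C)$. Perform Steps 1–3 for every block, regarded as an instance of its own.

**Step 1.** Scale the costs so that $\min_jr_j=1$. If $L>C$, discard the block. Otherwise mark its checkpoints, of which there are at most $m-1$, and set $\hat W_{N+1}=0$.

**Step 2.** For $a=N,\dots,1$ do the following.

1. Form the terminal costs (3) for $t\ge a$, with $\hat W$ in place of $W$. If a finite one exceeds $5C$, discard the block.
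2. For each $q=0,\dots,Q$, solve the trip problem to accuracy $\tau/2$ by applying Lemma 4 to the costs divided by $5C$. Round the resulting bound up to a multiple of $\tau/2$.
3. Let $\hat W_a(q)$ be the least of these bounds over $q'\le q$. Store the corresponding load and rule.

**Step 3.** Give the block the value $L+\hat W_1(Q)$, converted to the original units.

**Step 4.** By a shortest path computation, find a partition into undiscarded blocks with least total value $\hat f$. Serve its blocks in turn with the stored loads and rules. After a shortage, take the action that attains the minimum in (3), again with $\hat W$ in place of $W$.

**PROOF OF THEOREM 1:** By construction, $\hat W_a$ is non-increasing. Hence the functions $g_t$ are non-decreasing, as Lemma 4 requires. The lemma is used polynomially many times with bounded parameters, and the rounding keeps its inputs short. The running time is therefore polynomial.

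In any undiscarded block, backward induction shows that the stored policy has expected extra cost at most $\hat W_a(q)$ from $(a,q)$. Thus $\hat f$ bounds the expected cost of the final policy.

Now let $B$ be a block of the partition in Lemma 1. After scaling, $2\le L\le f(B)\le C$. Let $n_a(q)$ be the expected number of trips of an optimal restricted policy from $(a,q)$. Each trip after the first follows either one of at most $m-1$ preventive returns, or a forced return costing at least $2$. By Lemma 2,
$$n_a(q)\le m+W_a(q)/2\le m+2C.$$
Step 2 loses at most $\tau$ in each trip problem. Evaluating that problem at the load and rule of the optimal restricted policy gives, by backward induction,
$$\hat W_a(q)\le W_a(q)+\tau n_a(q)\le W_a(q)+\eta\le3C+\eta.$$
By (1), all finite terminal costs met in this induction are at most $4C+\eta\le5C$. So $B$ is not discarded. Its value is at most
$$L+W_1(Q)+\eta\le(1+4\eta)f(B).$$
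Summing over the partition gives $\hat f\le(1+4/M)(1+2/M)f_0\le(1+\varepsilon)f_0$. ■

*Remark 1:* The degree of the polynomial grows very rapidly as $\varepsilon$ decreases. Theorem 1 is a complexity result, and we do not propose the algorithm for practical use. Its dependence on the capacity is polynomial in $Q$, not in $\log Q$.

*Remark 2:* The theorem also holds if the products are divided into given families of at most $\kappa$ products, with $\kappa$ fixed, and only demands for different families are independent. Let $i$ index the families. Then $\theta_i$ is the stock vector of family $i$, $T_i$ is the time of its first shortage, and $O_i$ is its total shortage at that time. Each index has at most $(Q+1)^\kappa$ options, and the proofs of Lemmas 3 and 4 are otherwise unchanged.

*Remark 3:* Consider the periodic infinite-horizon problem of [13] with independent products. Let $\Lambda>0$ be the cost of the cycle $1\to\dots\to N\to1$, and let $g^*\ge\Lambda$ be the minimum average cost per cycle. Let $f^{(n)}$ be the finite-horizon optimum for $n$ cycles.

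Under any policy, $n$ consecutive cycles cost at least $f^{(n)}-2r_1$ in expectation, since adding drives from and to the depot yields a finite-horizon policy. Hence $f^{(n)}\le ng^*+2r_1$. Repeating the policy of Theorem 1 with $n=\lceil2r_1/(\varepsilon\Lambda)\rceil$ gives average cost at most $(1+\varepsilon)^2g^*$. The running time then also depends polynomially on $r_1/\Lambda$.

## 5. HARDNESS RESULTS

When products may be dependent, each demand distribution is given by listing its support points and their probabilities. We use three known facts.

**(F1)** Given positive integers $a_1,\dots,a_K,b$, counting the sets $I$ with $\sum_{i\in I}a_i\ge b$ is #P-hard (see [4]).

**(F2)** There is $\gamma_0>0$ for which it is NP-hard, given a graph and $k$, to distinguish the following cases [15]: some $k$ vertices cover all edges, or every $k$ vertices leave at least a fraction $\gamma_0$ of the edges uncovered.

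**(F3)** The *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts that, for every constant $c>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-c}})$. Under this hypothesis, for every $\alpha\in(0,1)$, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $2^{-(\log n)^{1-\alpha}}\binom k2$ edges. This is Theorem 1 in the revised version of Manurangsi [12].

**THEOREM 2:**

*(i) With independent products, computing $f_0$ is #P-hard, even if $N=2$, $Q=K$ and all $\xi_i^j\in\{0,1\}$.*

*(ii) With dependent products, there is $\varepsilon_0>0$ such that no polynomial-time algorithm approximates $f_0$ within a factor $1+\varepsilon_0$ unless P = NP. This holds even if $N=2$.*

*(iii) With dependent products, and under Almost-ETH, no polynomial-time algorithm approximates $f_0$ within a factor $2^{(\log K)^{1-\alpha}}$, for any fixed $\alpha\in(0,1)$. This holds even if the customers share one location and have identically distributed demands in $\{0,1\}^K$.*

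**PROOF:** (i) Let $A=\sum_ia_i$, $H=2^{K+2}A^2$ and $0\le b\le A$. Take $r_1=r_2=1$ and $\ell_1=2-2b/H$, so that $\delta_1=2b/H<1$. Customer 1 wants one unit of product $i$ with probability $1/2$, and customer 2 with probability $a_i/H$.

Any initial load other than $(1,\dots,1)$ omits a product and has expected extra cost at least $1$. The load $(1,\dots,1)$ achieves extra cost at most $\delta_1$, so it is optimal. The set $I$ of products taken by customer 1 is uniformly distributed, and
$$f_0=L+2E\min\Big\{\frac bH,\ 1-\prod_{i\in I}\Big(1-\frac{a_i}H\Big)\Big\}.$$
Put $X=\sum_{i\in I}a_i$. The second term in the minimum differs from $X/H$ by at most $A^2/H^2$. So $H(f_0-L)/2$ is within $2^{-K-2}$ of $E\min\{b,X\}$. The latter is a multiple of $2^{-K}$ and can be recovered exactly. Since
$$\Pr(X\ge b)=E\min\{b,X\}-E\min\{b-1,X\},$$
the claim follows from (F1).

(ii) Given a graph and $k\ge2$, take one product for each vertex and one additional product. Put $Q=k$, $r_1=r_2=1$ and $\ell_1=0$. Customer 1 wants one unit of each endpoint of a uniformly random edge. Customer 2 wants $k-1$ units of the additional product.

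The total demand exceeds $Q$, so one return is unavoidable and the cost is at least $4$. If the initial load is a vertex cover, the shortage at customer 1 is at most one. A single return then suffices, and $f_0=4$.

If the initial load contains neither endpoint of the edge, the shortage is two. The remaining room $k-2$ is too small for customer 2, and the cost is at least $6$. In the second case of (F2) we therefore have $f_0\ge4+2\gamma_0$.

(iii) Apply (F3) with $\alpha/2$ to a graph with $n$ vertices and edge set $E$, where $n$ is large. Put
$$\rho=2^{-(\log n)^{1-\alpha/2}},\qquad g=\tfrac14\rho^{-1/2}\ge1.$$
We may assume $|E|>\binom k2\ge1/\rho$, since otherwise the two cases are easy to distinguish. It follows that $k-1\ge4g$.

Choose a prime $p\in[n^3,2n^3]$ and identify the edges with distinct elements of $\mathbb F_p$. The products are the pairs $(e,c)\in E\times\mathbb F_p$, so $K\le n^5$. Put
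$$Q=p\Big(|E|-\binom k2\Big),\qquad N=\lceil n/k\rceil,\qquad r_j=1,\qquad\ell_j=0.$$
Each customer draws a vertex $v$ and elements $a,b\in\mathbb F_p$, independently and uniformly. The customer wants one unit of $(e,ae+b)$ for every edge $e$ at $v$. The total demand is at most $n\le Q$, and the instance has polynomial size.

Suppose that the graph has a $k$-clique. Load one unit of each product whose edge is not in the clique, and restore this load by a second trip after every shortage. A shortage requires either a vertex of the clique or a product already wanted by an earlier customer. The expected number of shortages is thus at most $Nk/n+N^2n/p\le3$. Each costs at most $4$, so $f_0\le14$.

Suppose instead that every $k$ vertices span at most $\rho\binom k2$ edges. By averaging, any set of at most $gk$ vertices spans at most
$$\rho g^2k^2/2=k^2/32\le\tfrac12\binom k2$$
edges. Consider any stock on arrival at a customer. Let $x_e$ be the fraction of the products $(e,c)$ that are absent, and put $y_v=\sum_{e\ni v}x_e$. The capacity constraint gives $\sum_ex_e\ge\binom k2$. We claim that
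$$\sum_v\min\{1,y_v\}\ge gk. \tag{11}$$
This is clear if more than $gk$ vertices have $y_v\ge1$. Otherwise these vertices span at most $\frac12\binom k2$ edges. The remaining vertices then have $\sum y_v\ge\frac12\binom k2\ge gk$, which proves (11).

Given $v$, the number of absent products that are wanted is a sum of pairwise independent indicators and has mean $y_v$. By the second moment inequality, it is positive with probability at least
$$\frac{y_v}{1+y_v}\ge\tfrac12\min\{1,y_v\}.$$
By (11), every customer causes a shortage with probability at least $gk/(2n)$, whatever the policy. Hence $f_0\ge Ngk/n\ge g$. Since $(\log K)^{1-\alpha}=o(\log g)$, the stated approximation would distinguish the two cases. ■

## 6. CONCLUSIONS

We have shown that, with independent product demands, the unified load problem can be solved to any fixed relative accuracy in time polynomial in the number of customers, the number of products, the capacity and the input length. Exact solution remains #P-hard. With arbitrary dependence inside an order, there is no approximation scheme unless P = NP, and no constant-factor approximation under Almost-ETH.

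Two questions remain for independent products. One is whether the running time can also be made polynomial in $1/\varepsilon$. The other is whether it can be made polynomial in $\log Q$ when each demand distribution is listed by its support.
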